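# The Likelihood Landscape of Probabilistic PLS: Global Optimality under General Coupling, Sign Traps, and the Cost of Extra Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilistic partial least squares (PPLS) is fitted by minimizing a nonconvex objective over two Stiefel manifolds, with restarts as protection against poor local minima. Hu and Wang (2026) asked whether the landscape is benign when the coupling matrix $B$ is not the identity and the latent noise variance $\sigma_h^2$ is positive. We prove that it is, for every rank, every identifiable $B$ and all noise levels, provided the true latent variances are equal or sufficiently close to equal. No such restriction is placed on the fitted model. With $N\gtrsim p+q$ observations, where $p$ and $q$ are the view dimensions, every interior second-order critical point and every locally optimal covariance is globally optimal with high probability.

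Two further results limit any general guarantee. The constraint $B\ge0$ creates a spurious boundary minimum for every true parameter. On an open set of true parameters of rank $r_0$, fitting $s<r_0$ extra factors creates at least $\binom{r_0}{s}$ spurious local minima, which no sign convention removes. The interior landscape at the true rank with widely unequal latent variances remains open.

## 1 Introduction

PPLS describes two views of the same samples through paired latent factors with orthonormal loadings. Its predictions, standard errors and rank criteria are computed from a maximum likelihood estimate, but its solvers only guarantee a stationary point. Whether the two agree is therefore a basic question about the method.

Hu and Wang (2026) fix the observation-noise variances at spectral estimates and optimize the remaining parameters on a product manifold, using eight starts. They state a benign-landscape result for the population objective of the submodel $B=I_r$, $\sigma_h^2=0$. Their first open problem asks for its extension to general $B$ and positive $\sigma_h^2$, so that one start would suffice.

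The general objective has a different structure. In the submodel, all factors weight the two views in the same proportion. In the full model, each factor has its own $2\times2$ weight matrix, and a rotation that improves the fit to one view can worsen the fit to the other. Our proof finds negative curvature by moving the loadings and the weights together.

**This paper makes three contributions.**

1. **A benign landscape under general coupling.** If the true latent covariance is a multiple of the identity, the full PPLS objective has no spurious local solutions (Theorem 1). The result holds for the sample objective with $N\gtrsim p+q$, and on an open neighborhood of these true parameters (Corollary 1). The main tool is an explicit direction of negative curvature (Proposition 2).

2. **Two obstructions to an unrestricted guarantee.** The sign constraint on $B$ always creates a boundary trap (Proposition 1). Over-specifying the rank can create exponentially many traps (Theorem 2). One extra factor can destroy the conclusion of Theorem 1.

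3. **A single start for every identifiable model.** At the true rank and with $N\gtrsim p+q$, descent from the SVD warm start reaches the global minimum, whatever the latent variances (Proposition 3). This part is a standard local argument.

These results do not settle the open problem in full. They leave open whether spurious interior minima exist at the true rank when the latent variances are far from equal.

## 2 Related Work

**PPLS and probabilistic multi-view models.** We use the identifiable model of el Bouhaddani et al. (2018) and the fixed-noise protocol and componentwise likelihood of Hu and Wang (2026). The landscape argument in the latter paper allows unequal latent variances, but it fixes $B$ and $\sigma_h^2$ and assumes small noise, so it is complementary to Theorem 1. Probabilistic PCA (Tipping and Bishop, 1999) and unconstrained probabilistic CCA (Bach and Jordan, 2005) have spectral maximum likelihood solutions. No such formula is known for PPLS.

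**Optimization under orthogonality constraints.** Weighted trace objectives $\operatorname{tr}(U^\top AUD)$ have a well-understood landscape, going back to Brockett (1991). The closest recent result is by Wang, Chen, Jiang and Balzano (2026), who prove a benign landscape for heteroscedastic probabilistic PCA with plug-in weights. Their population objective is a weighted trace. The PPLS objective is not of that form, and its weights are optimized. Gilman, Burer and Balzano (2025) give optimality certificates for general sums of quadratic forms on a Stiefel manifold. Raising the rank removes spurious minima in other low-rank problems (Boumal, Voroninski and Bandeira, 2016), whereas Theorem 2 shows the opposite effect here.

**Population and sample landscapes.** Transferring a landscape from the population to the sample is a standard strategy (Mei, Bai and Montanari, 2018). It needs extra care in PPLS, because a loading drops out of the likelihood when its amplitude vanishes.

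## 3 Model

### 3.1 Geometric preliminaries

Write $\mathrm{St}(p,r)=\{U\in\mathbb R^{p\times r}:U^\top U=I_r\}$, and let $\|\cdot\|$ be the operator norm. A point is *second-order critical* if the Riemannian gradient vanishes and the Hessian is semidefinite, with the sign appropriate to minimizing or maximizing. We repeatedly use the following fact.

**(F)** If a semidefinite Hessian vanishes along a direction, then all mixed second derivatives involving that direction vanish.

**Lemma 1 (Subspace recovery).** *Let $A\succeq0$ be a $p\times p$ matrix of rank $r<p$. Let the columns of $Z$ lie in $\operatorname{range}A$, and let $D\succeq0$ be diagonal. Suppose $U\in\mathrm{St}(p,r)$ is second-order critical for maximizing $\operatorname{tr}(U^\top AUD)+2\operatorname{tr}(U^\top Z)$. Then $\Lambda=U^\top(AUD+Z)$ is positive semidefinite, and column $i$ of $U$ lies in $\operatorname{range}A$ whenever $D_{ii}>0$.*

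*Proof.* Stationarity gives $AUD+Z=U\Lambda$ with $\Lambda$ symmetric. For a unit vector $n\perp U$, the second-order condition in the direction $nz^\top$ is
$$(n^\top An)\,z^\top Dz\le z^\top\Lambda z .$$
Hence $\Lambda\succeq0$. If $\operatorname{span}U\ne\operatorname{range}A$, we can choose $n$ with $n^\top An>0$, so $\ker\Lambda\subseteq\ker D$. Every $e\perp\operatorname{range}A$ satisfies $e^\top U\Lambda=0$, and therefore $DU^\top e=0$. ∎

### 3.2 Basic PPLS model and identifiability

The two views are
$$\mathbf x=\mathbf tW_0^\top+\mathbf e,\qquad \mathbf y=(\mathbf tB_0+\mathbf h)C_0^\top+\mathbf f,$$
where $W_0\in\mathrm{St}(p,r_0)$, $C_0\in\mathrm{St}(q,r_0)$ and $B_0=\operatorname{diag}(b_k)$. The vectors $\mathbf t,\mathbf h,\mathbf e,\mathbf f$ are independent centered Gaussians. Their covariances are $\Sigma_t=\operatorname{diag}(a_k)$, $h_0I$, $\sigma_e^2I$ and $\sigma_f^2I$. The fitted rank $r$ satisfies $r_0\le r<\min(p,q)$.

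**Assumption 1 (Identifiability).** All variances and all $b_k$ are positive, and the products $a_kb_k$ are distinct.

We measure the truth in units where $\sigma_e=\sigma_f=1$. Its covariance is then
$$\Sigma_0=I+\begin{pmatrix}W_0\Sigma_tW_0^\top&W_0\Sigma_tB_0C_0^\top\\ C_0B_0\Sigma_tW_0^\top&C_0(B_0^2\Sigma_t+h_0I)C_0^\top\end{pmatrix}.$$
Let $\mathcal X=\operatorname{span}W_0$ and $\mathcal Y=\operatorname{span}C_0$, with orthogonal projectors $\Pi_x$ and $\Pi_y$.

### 3.3 Noise estimation

The fixed-noise protocol estimates each observation-noise variance by averaging all but the largest $r$ eigenvalues of that view's sample covariance. Let $S$ be the joint sample covariance after each view is divided by its estimated noise standard deviation. The fitted noise variances then equal one.

In dimension $d\le N$, a Gaussian sample covariance has relative operator-norm error $O(\sqrt{d/N})$ with probability at least $1-2e^{-d}$ (Vershynin, 2018, Theorem 4.6.1). Weyl's inequality transfers this bound to the noise estimates. For every $\varepsilon>0$ there is therefore a constant $K=K(\varepsilon,\|\Sigma_0\|)$ such that
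$$N\ge K(p+q)\quad\Longrightarrow\quad \Pr\bigl(\|S-\Sigma_0\|\le\varepsilon\bigr)\ge1-2e^{-(p+q)}.\tag{1}$$

## 4 Scalar Objective & Problem Formulation

### 4.1 Optimization problem formulation

The objective is $\mathcal L=\ln\det\Sigma+\operatorname{tr}(S\Sigma^{-1})$. Hu and Wang minimize it over the set $\Omega$ on which the fitted $\Sigma_t$, $B$ and $\sigma_h^2$ are positive. The boundary of this set always contains a trap.

**Proposition 1 (Sign trap).** *Let $r=r_0$ and $S=\Sigma_0$. For every true parameter, $\mathcal L$ has a nonglobal local minimizer on $\overline\Omega$ with $B=0$.*

*Proof.* On the face $B=0$, the objective separates over the two views. It is minimized by taking $W=-W_0$, $C=C_0$, the true $\Sigma_t$, and $\sigma_h^2=h_0+r^{-1}\sum_ka_kb_k^2$. At this point,
$$\frac{\partial\mathcal L}{\partial B_{kk}}=\frac{2a_kb_k}{(1+a_k)(1+\sigma_h^2)}>0\quad\text{for every }k .$$
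The point is thus a local minimizer on $\overline\Omega$. It is not global, because its cross-covariance is zero. ∎

We remove this obstruction by allowing signed amplitudes. Let
$$\vartheta=(W,C,\xi,\eta,\sigma_h)\in\mathcal M=\mathrm{St}(p,r)\times\mathrm{St}(q,r)\times\mathbb R^{2r+1}.$$
With $h=\sigma_h^2$, define
$$\Sigma(\vartheta)=I+\begin{pmatrix}0&0\\0&hCC^\top\end{pmatrix}+\sum_{i=1}^r\binom{\xi_iw_i}{\eta_ic_i}\binom{\xi_iw_i}{\eta_ic_i}^{\!\top}.$$
The fitted latent variances are $\xi_i^2$, and the fitted couplings are $\eta_i/\xi_i$. Thus $\Omega$ is an open subset of $\mathcal M$. The image $\mathcal P=\Sigma(\mathcal M)$ is the closure of the set of PPLS covariances. Sublevel sets of $\mathcal L$ in $\mathcal M$ are compact.

Call $w_i$ *idle* if $\xi_i=0$, and call $c_i$ *idle* if $\eta_i=h=0$. An idle column does not affect $\Sigma(\vartheta)$.

**Definition 1.** A point $\vartheta\in\mathcal M$ is a *local solution* if either of the following holds:

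- (a) $\vartheta$ is second-order critical and has no idle column;
- (b) $\Sigma(\vartheta)$ is a local minimizer of $\mathcal L$ on $\mathcal P$.

Every local solution is second-order critical. Every second-order critical point in $\Omega$ is a local solution.

### 4.2 Scalar-form objective derivation

Let $\tilde S$ be obtained from $S$ by dividing the second view by $\sqrt{1+h}$. Put
$$\tilde v_i=\Bigl(\xi_i,\frac{\eta_i}{\sqrt{1+h}}\Bigr)^{\!\top},\qquad v_i=(x_i,y_i)^\top=\frac{\tilde v_i}{\sqrt{1+|\tilde v_i|^2}},$$
$$Q_i=\begin{pmatrix}w_i^\top\tilde S_{xx}w_i&w_i^\top\tilde S_{xy}c_i\\ w_i^\top\tilde S_{xy}c_i&c_i^\top\tilde S_{yy}c_i\end{pmatrix}.$$
The vector $v_i$ is a smooth coordinate ranging over the open unit disc. Since $(I+\tilde v_i\tilde v_i^\top)^{-1}=I-v_iv_i^\top$, we have $\mathcal L=\operatorname{tr}S+r\ln(1+h)-\mathcal G$, where
$$\mathcal G=\sum_{i=1}^r\bigl[v_i^\top Q_iv_i+\ln(1-|v_i|^2)\bigr]+h\operatorname{tr}(C^\top\tilde S_{yy}C).\tag{2}$$

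**Lemma 2 (Scalar conditions).** *At a second-order critical point, the following hold.*

1. *If $v_i\ne0$, it is a top eigenvector of $Q_i$, with eigenvalue $(1-|v_i|^2)^{-1}$. If $v_i=0$, then $Q_i\preceq I$.*
2. *Put $\zeta_i=(\lambda_{\min}(Q_i)-1)\,x_i^2/|v_i|^2$ if $v_i\neq0$, and $\zeta_i=(Q_i)_{22}-1$ otherwise. Then*
$$\textstyle\sum_i\zeta_i\le0,\quad\text{with equality if }h>0.\tag{3}$$
3. *The scalars $\xi,\eta,h$ are bounded in terms of $\|S\|$.*

*Proof.* Part 1 restates the first- and second-order conditions for $v_i$ in (2). Differentiation at fixed $(\xi,\eta)$ gives
$$-(1+h)\,\partial_h\mathcal L=\sum_i\bigl[(I-v_iv_i^\top)(Q_i-I-\tilde v_i\tilde v_i^\top)(I-v_iv_i^\top)\bigr]_{22}=\sum_i\zeta_i .$$
The optimality conditions for $\sigma_h$ now give (3).

If $1+h>\max(1,\|S\|)$, then every $(Q_i)_{22}$ is less than one. Every $\zeta_i$ is then negative, which contradicts (3). This bounds $h$, and part 1 bounds $\tilde v_i$. ∎

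### 4.3 Compression to bounded dimension

Take two parameter points. Their loadings and the true loadings lie in subspaces of dimensions $\min(p,3r)$ and $\min(q,3r)$. Restricting the loadings to these subspaces gives, up to an additive constant, the PPLS objective of the compressed matrix $S$.

Local solutions remain local solutions under this restriction, and $\|S-\Sigma_0\|$ does not increase. We call the operation *compression*. It is the reason our constants do not depend on $p$ or $q$.

## 5 Optimization Landscape

### 5.1 Benign landscape at the true rank

**Theorem 1 (No spurious local solutions).** *Let $r=r_0$ and $\Sigma_t=aI_r$, with arbitrary positive $a,b_1,\dots,b_r,h_0$.*

1. *If $S=\Sigma_0$, then every local solution satisfies $\Sigma(\vartheta)=\Sigma_0$. In particular, every critical point in $\Omega$ is a global minimizer or a strict saddle.*
2. *Under Assumption 1, there is an $\varepsilon>0$, depending only on $a$, $B_0$ and $h_0$, with the following property. Whenever $\|S-\Sigma_0\|\le\varepsilon$, all local solutions are global minimizers and have the same covariance.*

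**Corollary 1.** *Fix $a,B_0,h_0$ as in Theorem 1(2). There is a constant $K$, independent of $p$ and $q$, with the following property. If the true latent covariance satisfies $\|\Sigma_t-aI\|\le1/K$ and $N\ge K(p+q)$, then with probability at least $1-2e^{-(p+q)}$ every local solution is a global minimizer.*

The corollary follows from Theorem 1(2), the bound (1) and the triangle inequality.

### 5.2 A direction of negative curvature

The central step concerns rotations within the two signal subspaces. For an $r\times r$ matrix $M$ and a number $\delta\ge0$, define
$$T_i(M)=\begin{pmatrix}1&M_{ii}\\M_{ii}&(M^\top M)_{ii}-\delta\end{pmatrix}.$$

**Proposition 2.** *Let $\varphi$ be smooth, and let the vectors $v_i=(x_i,y_i)^\top$ have positive entries. Suppose $(I,I,v)$ is second-order critical for maximizing*
$$F(U,V,v)=\sum_i\bigl[v_i^\top T_i(U^\top MV)v_i+\varphi(|v_i|^2)\bigr]$$
*over orthogonal $U,V$ and over $v$. Suppose also that*
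$$\operatorname{diag}(x_i^2)+M\operatorname{diag}(x_iy_i)\succeq0.\tag{4}$$
*Then $M$ is diagonal.*

*Proof.* **Proof roadmap.** We select the factor of largest weight among those that are not decoupled. Steps 1–3 compute the Hessian exactly on three directions attached to this factor. Steps 4–5 show that this restricted Hessian cannot be negative semidefinite.

Write $\alpha_i=x_i^2$, $\beta_i=y_i^2$, $\gamma_i=x_iy_i$ and $\rho_i=\alpha_i+\beta_i$. Set $\Gamma=\operatorname{diag}(\gamma_i)$ and $E=M^\top M$.

**Step 1 (First-order structure).** Stationarity in $U$ and $V$ says that
$$G:=M\Gamma\qquad\text{and}\qquad\Gamma M+\operatorname{diag}(\beta_i)E$$
are symmetric. Call $i$ *coupled* if column $i$ of $M$ has a nonzero off-diagonal entry. By the symmetry of $G$, this is equivalent to the same condition on row $i$.

Suppose a coupled index exists. Relabel so that index $1$ has the largest $\rho_i$ among the coupled indices. Let $z$, $z'$ and $f$ be the first column of $M$, the first row of $M$ and the first column of $E$, each written as a column with its first entry replaced by zero. Put
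$$m=M_{11},\qquad \nu=|z|^2>0,\qquad \Delta=\operatorname{diag}(\Delta_j),\quad\Delta_j=\beta_j-\beta_1 .$$
The two symmetries give $\Gamma z'=\gamma_1z$ and $\Delta f=\gamma_1z'-\Gamma z$. Hence $\Delta\Gamma f=(\gamma_1^2-\Gamma^2)z$. We claim that there is a vector $u$ with $u_1=0$ and
$$z=\Delta u,\qquad \Gamma f=(\gamma_1^2-\Gamma^2)u.\tag{5}$$

Coordinate $j$ of (5) is solvable whenever $\Delta_j\ne0$ or $\gamma_j\neq\gamma_1$. In the remaining case $v_j=v_1$, and rotating $U$ and $V$ by the same angle in the $(1,j)$ plane leaves $F$ unchanged. By (F), the mixed derivative of this rotation with $v_1$ vanishes:
$$\begin{pmatrix}0&z_j+z'_j\\z_j+z'_j&2f_j\end{pmatrix}v_1=0 .$$
Since $z_j=z'_j$ in this case, we get $z_j=f_j=0$ and can take $u_j=0$. We also take $u_j=0$ for every uncoupled $j$, for which again $z_j=f_j=0$.

**Step 2 (Two rotations).** For vectors $\dot w,\dot c\perp e_1$, consider the curves
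$$U=\exp\bigl(t(\dot we_1^\top-e_1\dot w^\top)\bigr),\qquad V=\exp\bigl(t(\dot ce_1^\top-e_1\dot c^\top)\bigr).$$
The coefficient of $t^2$ in $F$ is
$$\begin{aligned}\mathcal Q(\dot w,\dot c)={}&-\dot w^\top G\dot w+2\gamma_1\dot w^\top M\dot c-\dot c^\top(\Gamma M+\Delta E)\dot c\\&+2m\,\dot w^\top\Gamma\dot c-\gamma_1m\,(|\dot w|^2+|\dot c|^2)+(m^2+\nu)\,\dot c^\top\Delta\dot c .\end{aligned}\tag{6}$$
From now on, take
$$\dot w=\gamma_1u-mz,\qquad\dot c=\Gamma u,\qquad P=z^\top(\gamma_1^2-\Gamma^2)u .$$
We will show that, for all real $\tau$ and $\tau'$,
$$\mathcal Q(\tau\dot w+\tau' z,\ \tau\dot c)=-P\,(\nu\tau^2+\tau'^2).\tag{7}$$

The first column of $E=M^\top M$ gives $M^\top z=\nu e_1+f-mz'$. Since $G=\Gamma M^\top$, equation (5) yields
$$Gz=\gamma_1\nu e_1+\gamma_1\dot w-\Gamma\dot c,\qquad z^\top Gz=P-\gamma_1m\nu .\tag{8}$$
We also have $M\dot c=Gu$ and $M\Delta\dot c=Gz$. Thus $\dot c^\top\Delta E\dot c=(Gz)^\top Gu$, and (8) gives
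$$\dot c^\top(\Gamma M+\Delta E)\dot c=\gamma_1^2\nu\,z^\top u+\gamma_1\dot w^\top Gu .$$
The first line of (6) therefore equals
$$m\,\dot w^\top Gz-\gamma_1^2\nu\,z^\top u=\gamma_1m|\dot w|^2-m\,\dot w^\top\Gamma\dot c-\gamma_1^2\nu\,z^\top u .$$
Add the second line and substitute $\dot w^\top\Gamma\dot c=\gamma_1|\dot c|^2-m\,z^\top\Gamma^2u$ and $\dot c^\top\Delta\dot c=z^\top\Gamma^2u$. The result is $\mathcal Q(\dot w,\dot c)=-\nu P$.

By (8), the coefficient of $2\tau\tau'$ on the left of (7) is
$$m\,z^\top(Gz-\gamma_1\dot w+\Gamma\dot c)=0 .$$
The coefficient of $\tau'^2$ is $-z^\top Gz-\gamma_1m\nu=-P$. This proves (7).

**Step 3 (Turning the weight vector).** Abbreviate $\alpha_1,\beta_1,\gamma_1,\rho_1$ by $\alpha,\beta,\gamma,\rho$. The optimality conditions for the direction of $v_1$ make it a top eigenvector of $T_1(M)$. Hence
$$T_1(M)=\kappa I+\psi v_1v_1^\top,\qquad\psi\ge0,\qquad m=\psi\gamma,\qquad\psi\alpha=1-\kappa .$$
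Define
$$\mu=\frac{\alpha-\beta}{\rho}\in(-1,1),\qquad d_j=\rho-\rho_j,\qquad R=\sum_jd_j\beta_ju_j^2,\qquad\omega=1+\frac{\alpha R}{\rho\nu}.$$
By the choice of index $1$, we have $d_j\ge0$ whenever $u_j\ne0$. Thus $\omega\ge1$. Substituting $\alpha_j=\alpha-\Delta_j-d_j$ verifies the identities
$$\gamma^2-\gamma_j^2=(\beta-\alpha)\Delta_j+\Delta_j^2+d_j\beta_j=\beta(\Delta_j+d_j)-\alpha_j\Delta_j .\tag{9}$$

Along the direction in (7), the first derivatives of $M_{11}$ and $E_{11}$ are
$$\dot M_{11}=\tau(2\gamma\,z^\top u-m\nu)+\tau'\nu,\qquad\dot E_{11}=2\tau\,u^\top(\gamma^2-\Gamma^2)u .$$
Now also turn $v_1$ through the angle $\theta t$. This adds
$$2\theta\bigl[(\alpha-\beta)\dot M_{11}+\gamma\dot E_{11}\bigr]-\rho^2\psi\theta^2$$
to the coefficient of $t^2$. By the first identity in (9), the bracket equals $\tau L+\tau'\rho\mu\nu$, where
$$L=\gamma\bigl[(2+\psi(\beta-\alpha))\nu+2R\bigr]=\frac{\gamma\rho\nu}{\alpha}\,(2\omega-1+\kappa\mu).$$
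Second-order criticality therefore requires
$$-P(\nu\tau^2+\tau'^2)+2\theta(\tau L+\tau'\rho\mu\nu)-\rho^2\psi\theta^2\le0\quad\text{for all }\tau,\tau',\theta .\tag{10}$$

**Step 4 (Bounds on $P$).** If $u_j\ne0$, then $\beta_j\le\rho$, which is equivalent to $\Delta_j\le\alpha\beta_j/\rho$. The second identity in (9) gives
$$P+\sum_j\alpha_jz_j^2=\beta\nu+\beta\sum_jd_j\Delta_ju_j^2\le\beta\nu\omega .$$
By (4) and (8), the left side is at least $\gamma m\nu=(1-\kappa)\beta\nu$. Since $\sum_j\alpha_jz_j^2>0$, we obtain
$$P<\beta\nu\omega,\qquad\omega\ge\max(1,1-\kappa).\tag{11}$$

**Step 5 (Contradiction).** The bounds (11), together with $\kappa\le1$ and $|\mu|<1$, imply $L>0$. Put $\tau=L/\nu$ and $\tau'=\rho\mu\nu$ in (10). The discriminant in $\theta$ gives
$$L^2/\nu+\rho^2\mu^2\nu^2\le\rho^2\psi P .$$
In particular, $\psi>0$. Multiplying by $\alpha/(\rho^2\beta\nu)$ and using (11), we find
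$$(2\omega-1+\kappa\mu)^2+\frac\alpha\beta\,\mu^2\nu<(1-\kappa)\,\omega .\tag{12}$$

If $\kappa\le0$, then $2\omega-1+\kappa\mu\ge2\omega-1+\kappa\ge\omega\ge1-\kappa$. This contradicts (12).

If $\kappa>0$, we use $\nu=\det T_1(M)+\delta\ge\kappa(1+\psi\beta)$. It follows that
$$\frac\alpha\beta\,\nu\ge\kappa\Bigl(\frac{2}{1-\mu}-\kappa\Bigr).$$
At $\omega=1$, the left side of (12) minus the right side is therefore at least
$$(1+\kappa\mu)^2+\kappa\mu^2\Bigl(\frac2{1-\mu}-\kappa\Bigr)-(1-\kappa)=\kappa\,\frac{1+\mu}{1-\mu}>0 .$$
The derivative of this difference in $\omega$ is $4(2\omega-1+\kappa\mu)-(1-\kappa)$, which is nonnegative for $\omega\ge1$. So (12) fails in this case too, and no index is coupled. ∎

### 5.3 Proof of Theorem 1

**Proof roadmap.** We first prove the following claim in fixed dimensions:
$$S_\ell\to\Sigma_0\ \text{ and }\ \vartheta_\ell\text{ a local solution for }S_\ell\quad\Longrightarrow\quad\Sigma(\vartheta_\ell)\to\Sigma_0 .\tag{13}$$
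Steps 1–3 show that no amplitude vanishes in the limit. Step 4 applies Proposition 2, and Step 5 deduces the theorem.

**Step 1 (The limit point).** By Lemma 2, we may pass to a subsequence with $\vartheta_\ell\to\vartheta$. The limit is second-order critical for $S=\Sigma_0$.

It has one further property. The objective depends on $(W,x)$ only through $X=W\operatorname{diag}(x_i)$. Let $K$ be skew-symmetric, and let $n\perp w_i$ for all $i\ne j$. With $C,y,h$ fixed, consider
$$X(t)=e^{tK}(X+t\,ne_j^\top).\tag{14}$$
The columns of $X(t)$ remain orthogonal, so (14) defines a curve in $\mathcal P$. If $x_j\ne0$, it also defines a smooth curve in $\mathcal M$. At either kind of local solution, $\mathcal G$ therefore has zero first derivative and nonpositive second derivative along (14). These conditions pass to the limit, because an admissible $n$ at $\vartheta$ is a limit of admissible vectors at $\vartheta_\ell$.

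At the limit, put $M_0=W_0B_0C_0^\top/\sqrt{1+h}$. Then
$$\tilde S_{xx}=I+a\Pi_x,\qquad\tilde S_{xy}=aM_0,\qquad\tilde S_{yy}=aM_0^\top M_0+\frac{I+h_0\Pi_y}{1+h}.$$
Applying Lemma 1 to each view in (2) gives
$$x_i\ne0\ \Rightarrow\ w_i\in\mathcal X,\qquad\quad y_i^2+h>0\ \Rightarrow\ c_i\in\mathcal Y.\tag{15}$$

**Step 2 (Vanishing amplitudes).** Let $\mathcal I=\{i:x_iy_i\ne0\}$. Stationarity under rotations of $\mathcal X$ makes $\sum_{i\in\mathcal I}x_iy_iM_0c_iw_i^\top$ symmetric. Comparing its row and column spaces gives
$$\operatorname{span}\{M_0c_i:i\in\mathcal I\}=\operatorname{span}\{w_i:i\in\mathcal I\}.$$
Let $\mathcal N$ be the orthogonal complement of this space in $\mathcal X$. Applying a rotation of $\mathcal N$ to $W$ leaves $\mathcal G$ unchanged.

Fix $j\notin\mathcal I$. We construct a unit vector $n\in\mathcal N$ with $n\perp M_0c_j$.

- If $x_j=0$, choose a unit $n\in\mathcal X$ orthogonal to all $w_i$ with $i\ne j$, and use (14) with $K=0$. The second-order condition is $1+a\le(1-y_j^2)^{-1}$, so $y_j\ne0$ and $c_j\in\mathcal Y$. The first-order condition then gives $n\perp M_0c_j$.
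- If $x_j\ne0$ and $y_j=0$, take $n=w_j$. Stationarity in $y_j$ gives $n\perp M_0c_j$.

Suppose $\Pi_yc_j\ne0$. This vector is orthogonal to every $c_i$ with $i\in\mathcal I$, and $M_0$ is injective on $\mathcal Y$. Hence the projection $g$ of $M_0c_j$ onto $\mathcal N$ is nonzero, and $g\perp n$.

The rotation generated by $K=gn^\top-ng^\top$ leaves $\mathcal G$ unchanged. In the first case, its mixed derivative with the direction $ne_j^\top$ is $2ay_j|g|^2$. In the second case, its mixed derivative with $y_j$ is $2ax_j|g|^2$. Both are nonzero, which contradicts (F).

Thus every $j\notin\mathcal I$ has $x_j\ne0$, $y_j=0$ and $c_j\perp\mathcal Y$.

**Step 3 (The remaining degenerate case).** Suppose such an index $j$ exists. Then $h=0$ by (15), and $\zeta_j=0$. For $i\in\mathcal I$ we have $Q_i\succ I$, since $h_0>0$, and so $\zeta_i>0$. By (3), $\mathcal I$ must be empty. Hence $y=0$, $\operatorname{span}W=\mathcal X$ and $C\perp\mathcal Y$.

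We show that this cannot be a limit of local solutions. At $\vartheta_\ell$, choose unit vectors $n\perp C$ that converge to the unit vector in the direction of $M_0^\top w_1$. We omit the index $\ell$. Along the sequence, $x_1w_1^\top\tilde S_{xy}n$ stays bounded away from zero, while $n^\top\tilde S_{yy}c_1\to0$.

Put $\chi=y_1^2+h$. If $\chi=0$, then $c_1$ is idle and $\vartheta_\ell$ is of type (b). Replacing $c_1$ by $n$ preserves the covariance and makes the derivative in $y_1$ nonzero, which is impossible. Thus $\chi>0$.

The optimality conditions for rotating $c_1$ toward $n$ are
$$\chi\,n^\top\tilde S_{yy}c_1+x_1y_1\,w_1^\top\tilde S_{xy}n=0,$$
$$\chi\,(n^\top\tilde S_{yy}n-c_1^\top\tilde S_{yy}c_1)\le x_1y_1\,w_1^\top\tilde S_{xy}c_1 .$$
The first gives $y_1=o(\chi)$. Dividing the second by $\chi$ then gives $h_0\le o(1)$, a contradiction.

**Step 4 (Diagonalization).** All $x_iy_i$ are now nonzero, so $W$ spans $\mathcal X$ and $C$ spans $\mathcal Y$. Flip column signs so that all $x_i$ and $y_i$ are positive. Put
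$$M=W^\top M_0C,\qquad\delta=\frac{h-h_0}{a(1+h)},$$
so that $Q_i=I+aT_i(M)$. If $\delta<0$, every $T_i(M)$ is positive definite, contradicting (3). Hence $\delta\ge0$.

For rotations within $\mathcal X$ and $\mathcal Y$, the function $\mathcal G/a$ has the form in Proposition 2, up to a constant. Condition (4) is the conclusion $\Lambda\succeq0$ of Lemma 1 for $W$. Therefore $M$ is diagonal, and $\det T_i(M)=-\delta$.

If $\delta>0$, then $h>0$ and every $\zeta_i$ is negative, again contradicting (3). So $h=h_0$ and $\lambda_{\min}(Q_i)=1$. Lemma 2 now gives $Q_i=I+\tilde v_i\tilde v_i^\top$. Thus $\Sigma_0$ is block diagonal in the fitted basis and agrees with $\Sigma(\vartheta)$ on every block. This proves (13).

**Step 5 (Conclusion).** Part 1 is (13) for a constant sequence.

Suppose part 2 fails. Then there are matrices $S_\ell$ with $\|S_\ell-\Sigma_0\|\to0$, possibly in varying dimensions, each having two local solutions with different covariances. Here we use that a global minimizer exists and is a local solution. Compress, and pass to a subsequence on which the dimensions are fixed. Choose coordinates in which $\Sigma_0$ is also fixed.

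By (13), both covariances converge to $\Sigma_0$. By Lemma 3 in Appendix A.1, they coincide for large $\ell$. This is a contradiction. ∎

### 5.4 A single start for general latent variances

The SVD warm start takes $w_i$ and $c_i$ to be the leading singular vectors of $S_{xy}$, and sets
$$\xi_i^2=w_i^\top S_{xx}w_i-1,\qquad\eta_i=\frac{w_i^\top S_{xy}c_i}{\xi_i},\qquad h=\frac1r\sum_i\bigl(c_i^\top S_{yy}c_i-1-\eta_i^2\bigr).$$

**Proposition 3.** *Let $r=r_0$, and let Assumption 1 hold. There is an $\varepsilon>0$, independent of $p$ and $q$, such that the following holds when $\|S-\Sigma_0\|\le\varepsilon$. The warm start is well defined, and every critical point whose objective value is at most that of the warm start is a global minimizer.*

*Proof.* The matrix $I-\Sigma(\vartheta)^{-1}$ has rank at most $2r$ and norm at most one. Therefore
$$\bigl|\mathcal L_S(\vartheta)-\mathcal L_{\Sigma_0}(\vartheta)-\operatorname{tr}(S-\Sigma_0)\bigr|\le2r\|S-\Sigma_0\|.\tag{16}$$
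The nonzero singular values $a_kb_k$ of the true cross-covariance are distinct. By singular-vector perturbation theory (Wedin, 1972), the warm-start covariance tends to $\Sigma_0$ as $\varepsilon\to0$, uniformly in $p$ and $q$.

By (16), any point with an objective value no larger has population excess loss tending to zero. Its covariance therefore also tends to $\Sigma_0$. Apply compression and Lemma 3 to the given critical point and a global minimizer. ∎

### 5.5 Rank over-specification

The assumption $r=r_0$ in Theorem 1 matters. With extra components, one true factor can be *split*: one component fits its variance in $\mathbf x$, another fits its variance in $\mathbf y$, and neither fits its cross-covariance.

**Theorem 2 (Exponentially many spurious minima).** *Let $r=r_0+s$ with $1\le s<r_0$. There are true scalar parameters satisfying Assumption 1, and constants $\varepsilon,c>0$ independent of $p$ and $q$, with the following property. Whenever $\|S-\Sigma_0\|\le\varepsilon$, the objective has at least $\binom{r_0}{s}$ distinct local minimizers on $\mathcal P$, each with value at least $\min\mathcal L+c$.*

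*For $s=1$, there are also identifiable true parameters with $\Sigma_t=aI$ for which at least one such minimizer exists.*

*High-level idea (full proof in Appendix A.2).* Each extra component must put its $\mathbf y$-loading in the noise subspace. This pulls the shared variance $h$ below $h_0$, which stabilizes the split. Suitably spaced factor strengths make every choice of $s$ split factors stable.

By (1), the conclusion holds with high probability on an open set of true parameters once $N\gtrsim p+q$. For $r_0=2s$, there are at least $2^{r_0}/(r_0+1)$ spurious minima. They correspond to different covariance matrices, so none is a relabeling of another.

## 6 Discussion

**What a solver needs.** In the setting of Corollary 1, any method that reaches a second-order critical point of $\mathcal M$ without an idle column has found the global optimum, wherever it started. An idle column is visible in the output. Proposition 1 shows why the amplitudes should be allowed to change sign.

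**Rank selection.** Rank criteria fit models above the true rank. Theorem 2 shows that these fits can have spurious minima however large the sample is. A split solution represents a factor in each view separately, and so loses its contribution to cross-view prediction.

**Where equal variances are used.** When $\Sigma_t=aI$, the $\mathbf x$-variance term is invariant under rotations of $\mathcal X$, and the $\mathbf y$-variance term is determined by $M^\top M$. These two facts produce identity (7). We do not know a replacement for this identity when $\Sigma_t$ is general. The neighborhood in Corollary 1 comes from compactness, and its size is not explicit.

## 7 Conclusion

General coupling and positive latent noise are compatible with a benign PPLS landscape. This holds at every rank and for the sample likelihood, provided the true latent variances are nearly equal. A sign constraint on the coupling, or a fitted rank that is too large, can destroy it. Two questions remain.

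**OP1 (Unequal latent variances).** Does Theorem 1 hold for every identifiable $\Sigma_t$?

**OP2 (Explicit constants).** Can the constant in Corollary 1 be bounded polynomially in the rank, the inverse gaps, and the signal-to-noise ratios and their inverses?

## Appendix A Supplementary Proofs

### A.1 Local uniqueness

**Lemma 3.** *Let $r=r_0$, let Assumption 1 hold, and fix the dimensions. Suppose $S_\ell\to\Sigma_0$. Let $\vartheta_\ell$ and $\vartheta'_\ell$ be critical points whose covariances converge to $\Sigma_0$. Then $\Sigma(\vartheta_\ell)=\Sigma(\vartheta'_\ell)$ for large $\ell$.*

*Proof.* The true cross-covariance has distinct positive singular values $g_k=a_kb_k$. Hence the preimage of $\Sigma_0$ in $\mathcal M$ is a single point $\vartheta_0$, up to signs and permutations. We may assume that both sequences converge to $\vartheta_0$.

The differential of $\Sigma$ at $\vartheta_0$ is injective. To see this, take a direction in its kernel. The blocks between the signal and noise subspaces show that the direction does not move either signal subspace. Rotations by angles $\theta,\theta'$ in the $(j,k)$ planes of the two views must satisfy $g_j\theta=g_k\theta'$ and $g_k\theta=g_j\theta'$, so they vanish. The diagonal blocks then force the scalar variations to vanish.

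The population Hessian $\operatorname{tr}[(\Sigma_0^{-1}\dot\Sigma)^2]$ is therefore positive definite. For large $\ell$, the sample objective is strictly convex on a fixed coordinate ball around $\vartheta_0$. It has at most one critical point there. ∎

### A.2 Proof of Theorem 2

Choose positive $a_k$ with $a_k>2a_{k+1}$. Set $b_k^2=1-h_0/a_k$, where $h_0>0$ is small. Factor $k$ then has signal variance $a_k$ in both views, and Assumption 1 holds. Write $w_k^0,c_k^0$ for the true loadings and $\phi(t)=t/(1+t)$. Until Step 4, take $S=\Sigma_0$.

**Step 1 (Split configurations).** Fix $J\subset\{1,\dots,r_0\}$ with $|J|=s$. Each $k\notin J$ receives one component with loadings $(w_k^0,c_k^0)$. Each $k\in J$ receives two components:

- one with loadings $(w_k^0,n_k')$ and $y=0$;
- one with loadings $(n_k,c_k^0)$ and $x=0$.

Here $(n_k)$ and $(n'_k)$ are arbitrary orthonormal families in $\mathcal X^\perp$ and $\mathcal Y^\perp$.

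Consider $\mathcal L$ as a function of the remaining amplitudes and of $h$, extended smoothly to small negative $h$. When $h_0=0$, all the projected $2\times2$ blocks are fitted exactly with $h=0$. The map from these scalars to the blocks is an immersion, so the Hessian at this fit is positive definite. By the implicit function theorem, a nondegenerate minimizer persists for small $h_0>0$.

Its stationarity equation in $h$ is $\sum_{k\notin J}\zeta_k=s\,\phi(h)$. For $k\notin J$, we have $\det(Q_k-I)=a_k(h_0-h)/(1+h)$, so $\zeta_k$ has the sign of $h_0-h$. Hence
$$0<h<h_0 .$$
Let $\mathcal K_J\subset\mathcal M$ be the compact manifold obtained by fixing these scalars and varying $(n_k)$ and $(n'_k)$.

**Step 2 (The normal Hessian).** Complete $(n_k)$ and $(n'_k)$ to orthonormal bases of the noise subspaces. The objective is invariant under reversing any noise basis vector, and under reversing any true factor in both views. Combined with sign changes of fitted columns and amplitudes, these reflections fix the chosen point of $\mathcal K_J$.

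Consequently the point is critical, and its Hessian is block diagonal. Apart from the scalar block of Step 1, the blocks normal to $\mathcal K_J$ involve either a true factor and a noise direction, or two true factors. We show that the quadratic part of $\mathcal G$ is negative definite on each.

*A factor and an unrelated noise direction.* The only variable is a rotation of a fitted signal loading toward the noise direction. Its quadratic coefficient is strictly negative, because it lowers the captured variance and does not raise the captured cross-covariance.

*A split factor and its own noise direction.* Put
$$a=a_k,\qquad\tilde a=\frac{a-h}{1+h},\qquad\tilde g^2=\frac{a(a-h_0)}{1+h}.$$
By Lemma 2, the two nonzero squared weights are $\phi(a)$ and $\phi(\tilde a)=(a-h)/(1+a)$.

For $n_k$, the variables are a rotation angle $\theta$ and the vanishing weight $x$. The quadratic part is
$$-\phi(a)\,a\,\theta^2-2\sqrt{\phi(\tilde a)}\,\tilde g\,x\theta-\tilde a\,x^2 .$$
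Its determinant condition reduces to $a-h_0<a$.

For $n_k'$, the variables are a rotation angle $\theta$ and the vanishing weight $y$. The quadratic part is
$$-\phi(\tilde a)\bigl(\tilde a+\phi(h)\bigr)\theta^2-2\sqrt{\phi(a)}\,\tilde g\,y\theta-\bigl(a+\phi(h)\bigr)y^2 .$$
Its determinant condition reduces to $a(a-h_0)<(a-h)(a+\phi(h))$, which holds because $0<h<h_0$.

*Two factors $j$ and $k$.* Let $\theta,\theta'$ be the rotation angles in the two views. By continuity, it suffices to check this block at $h_0=h=0$. Put
$$(\pi_k,\gamma_k)=\begin{cases}(\phi(a_k),\,0)&k\in J,\\(\phi(2a_k),\,\phi(2a_k)/2)&k\notin J.\end{cases}$$
The quadratic part is
$$-(\pi_j-\pi_k)(a_j-a_k)(\theta^2+\theta'^2)-(\gamma_ja_k+\gamma_ka_j)(\theta-\theta')^2 .$$
Since $a_k>2a_{k+1}$, the $\pi_k$ are strictly decreasing for every $J$. The form is negative definite.

Thus $\mathcal L$ is strictly larger on a neighborhood of $\mathcal K_J$, outside $\mathcal K_J$, than it is on $\mathcal K_J$.

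**Step 3 (Local minimality in $\mathcal P$).** Every preimage of a covariance in $\Sigma(\mathcal K_J)$ lies in $\mathcal K_J$, up to signs and permutations. Indeed, its cross-covariance determines the loadings of the $r_0-s$ unsplit components. Its diagonal blocks then determine their amplitudes and $h$. The other $2s$ components have $\xi_i\eta_i=0$ and must supply $s$ distinct remaining eigenvalues in each view, which determines their signal loadings and amplitudes.

The map $\Sigma$ is proper. Hence $\Sigma(\mathcal K_J)$ is an isolated compact set of local minimizers on $\mathcal P$. These sets are disjoint for different $J$, because their cross-covariances differ.

As $h_0\to0$, the population excess loss of the best rank-$r$ fit tends to zero: use $h=0$ and give the extra components zero amplitude. The excess loss on $\mathcal K_J$ stays bounded away from zero, because the cross-covariances of the factors in $J$ are omitted. We fix $h_0$ small enough that every $\mathcal K_J$ is nonglobal.

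**Step 4 (The sample objective).** Choose small disjoint closed Frobenius neighborhoods of the sets $\Sigma(\mathcal K_J)$ in $\mathcal P$. On the boundary of each, the population objective exceeds its value on $\Sigma(\mathcal K_J)$ by a positive amount. By compression, the radius and this amount can be chosen independently of $p$ and $q$.

By (16), for small $\varepsilon$ the sample objective attains its minimum over each neighborhood in the interior. That minimum remains at least a constant $c>0$ above the global minimum. This gives $\binom{r_0}{s}$ spurious local minimizers.

**Step 5 (Equal latent variances).** For the last assertion, take $\Sigma_t=aI$ and $J=\{r_0\}$. Set $b_{r_0}^2=1-h_0/a$, and choose distinct $b_j>1$ for $j<r_0$. Only the blocks involving two factors need to be rechecked, again at $h_0=h=0$.

Two unsplit factors are fitted exactly, so their block is definite by the argument in Lemma 3. For the split factor and a factor with coupling $b>1$, the quadratic part of $\mathcal G$ is
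$$\frac{a\,\phi\bigl(a(1+b^2)\bigr)}{1+b^2}\bigl(-b^2\theta^2+2b\theta\theta'-b^4\theta'^2\bigr)+a\,\phi(a)(b^2-1)\,\theta'^2 .$$
It is strictly concave in $\theta$, and its maximum over $\theta$ is
$$a(b^2-1)\bigl[\phi(a)-\phi\bigl(a(1+b^2)\bigr)\bigr]\theta'^2,$$
which is negative for $\theta'\ne0$. Steps 3 and 4 apply unchanged. ∎
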